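# The Price of Random Initialization in Low-Rank Tensor Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional gradient methods for tensor trace norm regularization approximate a spectral norm in every iteration, usually by block coordinate ascent (BCA). Cheng et al. initialize BCA at the best matrix slice and report that random starts do worse. We ask how much worse they can be. We determine the worst-case approximation ratio of randomly initialized BCA, up to factors depending only on the tensor order, for every shape and every prescribed sequence of updates. For dimensions $d_1\ge d_2\ge d_3$, cyclic BCA run to convergence has ratio
$$\Theta\big(d_3^{-1/2}(d_3/d_2)^{(3-\sqrt5)/4}\big),$$
against $\Theta(d_3^{-1/2})$ from the best slice. On $d\times d\times\sqrt d$ tensors, closing this gap takes $\exp(\Theta(d^{0.190\ldots}))$ restarts. It can instead be closed by changing the order of updates, for which $\Theta(1+\log(d_2/d_3)+\log\log d_3)$ updates are necessary and sufficient.

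## 1 Introduction

The modes of a data tensor often differ greatly in size. An image has hundreds of rows and columns but three colors, and a multitask model may have many features and users but only a few aspects. Learning such a tensor under a trace norm penalty requires repeatedly finding a rank-1 tensor that correlates well with the gradient. This is the spectral norm problem, which is NP-hard [2].

The standard heuristic is block coordinate ascent (BCA), also known as the higher-order power method or rank-1 alternating least squares [3]. It converges to a stationary point [4, 5], but that alone says little about the value reached. Guarantees from random starts are known for incoherent low-rank tensors [6, 7] and for a spike in Gaussian noise [8–10]. The gradient of a loss need not have either form.

A second line of work gives guarantees for all tensors by reducing the problem to matrices. For dimensions $d_1\ge\dots\ge d_K$, this achieves the ratio $\alpha=\prod_{k\ge3}d_k^{-1/2}$ [11], and logarithmic factors can be gained [12–14]. Cheng et al. [1] combine the two approaches. They obtain $\alpha$ from the best matrix slice, refine it by BCA, and pass the guarantee to the learning problem through generalized conditional gradient (GCG). They also report, without analysis, that the initialization matters: BCA from a random start did not perform as well.

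Our goal is to determine how much a random start gives up. We prove matching upper and lower bounds for every shape and every prescribed sequence of updates, with a number of restarts up to exponential in the smallest dimension (Sections 3 and 4). For cubic tensors, the resulting exponent agrees with the one known for Gaussian noise [8–10]. For other shapes the exponents can be irrational, and cyclic BCA matches slicing if and only if *all dimensions except the largest are comparable*. Otherwise it loses a power of the imbalance, however long it runs. Section 5 finds the shortest update sequences that avoid this loss, and shows that the loss carries over to the learning problem.

## 2 Preliminaries

Let $\mathcal A\in\mathbb R^{d_1\times\dots\times d_K}$ with $K\ge3$ and $d_1\ge\dots\ge d_K\ge2$. The letters $c,C$ denote positive constants that depend only on $K$ and may change between occurrences. We write $a\asymp b$ for $cb\le a\le Cb$. Vector norms are Euclidean.

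For $u=(u_1,\dots,u_K)$, let $\mathcal A(u)=\langle\mathcal A,u_1\otimes\dots\otimes u_K\rangle$. The partial gradient $\nabla_k\mathcal A(u)\in\mathbb R^{d_k}$ is the contraction of $\mathcal A$ with all vectors except $u_k$. The spectral norm $\|\mathcal A\|_{\rm sp}$ is the maximum of $\mathcal A(u)$ over unit vectors, and the trace norm $\|\cdot\|_{\rm tr}$ is its dual.

A *schedule* is a sequence of modes $\sigma=(k_1,\dots,k_N)$, fixed in advance, in which every mode appears and $k_{n+1}\ne k_n$. Starting from unit vectors $u^0$, step $n$ of BCA sets
$$v_n=\|\nabla_{k_n}\mathcal A(u^{n-1})\|,\qquad u^n_{k_n}=\nabla_{k_n}\mathcal A(u^{n-1})/v_n, \tag{1}$$
and keeps the other vectors. If $v_n=0$, nothing is changed. The values $v_n=\mathcal A(u^n)$ are nondecreasing. A *random start* draws the $u_k^0$ independently and uniformly from their spheres.

The *slicing start* of [1] maximizes $\mathcal A(u)$ with $u_3,\dots,u_K$ restricted to coordinate vectors. Its value is at least $\alpha\|\mathcal A\|_{\rm sp}$. Subsequent BCA improves this guarantee by at most a factor of two. Indeed, the tensor
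$$\alpha\,e_1\otimes e_1\otimes\mathbf 1\otimes\dots\otimes\mathbf 1+2\alpha\,e_2\otimes e_2\otimes e_1\otimes\dots\otimes e_1$$
has spectral norm at least $1$, and its slicing start is a fixed point of value $2\alpha$. Hence $\alpha$ is the right benchmark.

## 3 Randomly Initialized Block Coordinate Ascent

We measure random initialization by the same worst-case standard.

**Definition 1.** *The ratio $\rho(\sigma,R)$ is the supremum of all $r$ with the following property. For every $\mathcal A$ of the given shape, with probability at least $1/2$, the best of $R$ runs from independent random starts has final value at least $r\|\mathcal A\|_{\rm sp}$.*

A small example, related to the orthogonal examples in [5], shows what can go wrong.

**Example 1.** Consider the $d\times d\times2$ tensor
$$\mathcal A=e_1\otimes e_1\otimes e_1+\delta\sum_{i\ge2}e_i\otimes e_i\otimes e_2$$
and the schedule $1,2,3,1,2,3,\dots$. For a vector $x$, let $r(x)$ be $|x_1|$ divided by the norm of the remaining coordinates. In each update, the value of $r/\delta$ for the new vector is the product of its values for the other two. Its logarithm therefore follows the Fibonacci recurrence. With $\varphi=(1+\sqrt5)/2$, the ratios $r$ tend to zero, and $v_n\to\delta$, whenever
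$$\delta>r(u_2^0)^{1/\varphi^2}\,r(u_3^0)^{1/\varphi}.$$
Typically $r(u_2^0)\asymp d^{-1/2}$ and $r(u_3^0)\asymp1$. So BCA is trapped at a value $\delta\asymp d^{-(3-\sqrt5)/4}$, while slicing finds the optimum $1$.

### 3.1 Main result

The general answer depends on how often each update is reused by later ones. Let $n^+$ be the next step after $n$ that updates the same mode, or $N+1$ if there is none. Let $\tau_k$ be the first step that updates mode $k$. Define
$$\mu_N=1,\qquad \mu_n=\sum_{n<i<n^+}\mu_i\quad(n<N),\qquad t=\sum_n\mu_n, \tag{2}$$
and put $p_n=\mu_n/t$ and $w_k=\sum_{n<\tau_k}p_n$. In particular $w_{k_1}=0$. These weights depend only on the schedule.

The shape enters through
$$D_n=\max_{i\le n}d_{k_i},\qquad m_k=\min\{d_k,D_{\tau_k-1}\}\quad(k\ne k_1).$$
Each newly visited dimension is compared with the running maximum, and the smaller one is recorded. Thus the $m_k$ are a permutation of $d_2,\dots,d_K$.

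**Theorem 1.** *For every shape, every schedule, and every $R\ge1$ with $q:=1+\ln R\le d_K$,*
$$\rho(\sigma,R)\ \asymp\ \beta(\sigma,R):=\prod_{k\ne k_1}\Big(\frac q{m_k}\Big)^{w_k/2}. \tag{3}$$

The proof is in Appendix B. The constants do not depend on the length of the schedule, so (3) covers both short and arbitrarily long runs. For instance, the single sweep $(1,2,3)$ has $\mu=(2,1,1)$, and its ratio from one start is of order $d_2^{-1/4}d_3^{-3/8}$.

## 4 Analysis

The iterates of BCA are hard to follow on an arbitrary tensor. We study instead a weighted geometric mean of all the values in a run,
$$V=\prod_{n=1}^Nv_n^{p_n}.$$
We first bound $V$ from below, and then determine how far the final value must exceed it. Proofs are in Appendix A.

### 4.1 A polynomial for the whole run

Run (1) without dividing by $v_n$, and let $Y(u^0)$ be the vector produced by the last step.

**Lemma 1.** *The polynomial map $Y$ is homogeneous of degree $t$ in $\mathcal A$ and of degree $tw_k$ in $u_k^0$. For unit starting vectors, $\|Y\|=V^t$. Moreover,*
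$$\sum_kw_k=K-2+1/t. \tag{4}$$

A global maximizer is a fixed point of BCA, so $Y$ is known there. The next lemma transfers this information to a random point. It is a small-ball estimate of the kind studied in [16], with an elementary proof by factoring in one variable at a time.

**Lemma 2.** *Let $P$ be a polynomial that is homogeneous of degree $tw_k$ in its $k$-th vector argument, with $P(a_1,\dots,a_K)=1$. Let $g_k=\gamma_ka_k+h_k$, where the $h_k$ are fixed and the $\gamma_k$ are independent with densities at most $1/(2s)$. Then, for all $\epsilon>0$,*
$$\Pr\big[\,|P(g)|^{1/t}\le\epsilon\,s^{\sum_kw_k}\big]\le2^K\sqrt\epsilon.$$

### 4.2 Entering a larger mode

Together with $v_N\ge V$, these lemmas give the lower bound in (3) with $d_k$ in place of $m_k$. This can be too small by an unbounded factor. What it misses is that the value must jump when BCA first updates a mode much larger than all those before it. The earlier updates have too few parameters to align the gradient with the random vector in that mode.

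**Lemma 3.** *Suppose $q\le2d_K$, where dimensions equal to $1$ are also allowed. For every $\mathcal A$, with probability at least $1-1/(50R)$, a randomly started run satisfies*
$$\frac{v_n}{\sqrt{D_n}}\le C\,\frac{v_{n'}}{\sqrt{D_{n'}}}\qquad\text{for all }n\le n'. \tag{5}$$

The earlier updates depend on the random vector in question, and there may be arbitrarily many of them. We therefore control all directions they could produce, by combining Warren's bound on sign patterns [17] with Dudley's packing argument [18].

The total gain from these jumps has a simple form. Since $D_{\tau_k-1}/D_{\tau_k}=m_k/d_k$, we have $D_n/d_1=\prod_{k:\tau_k>n}m_k/d_k$. Hence
$$\Gamma:=\prod_n\Big(\frac{D_n}{d_1}\Big)^{p_n/2}=\prod_{k\ne k_1}\Big(\frac{m_k}{d_k}\Big)^{w_k/2}. \tag{6}$$
By (5), $v_N\ge cV/\Gamma$, which replaces each $d_k$ by $m_k$. For the matching upper bound, we replace the second term of Example 1 by a Gaussian block and apply Lemma 3 within that block.

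## 5 Comparisons with Slicing

### 5.1 Cyclic updates

The usual implementation repeats $1,\dots,K$ until convergence. Define $\rho_{\rm cyc}(R)$ as in Definition 1, with final value $\lim_nv_n$.

**Theorem 2.** *Let $\theta\in(1,2)$ solve $\theta^{-1}+\dots+\theta^{-(K-1)}=1$, and let*
$$\kappa=\prod_{k=3}^K(d_2/d_k)^{\theta^{1-k}}.$$
*If $q=1+\ln R\le d_K$, then*
$$\rho_{\rm cyc}(R)\asymp\alpha\sqrt{q^{K-2}/\kappa}.$$
*No other cyclic order is better by more than a constant factor.*

The price of a single random start is therefore $\sqrt\kappa$, which is bounded exactly when $d_2/d_K$ is bounded. For $K=3$ we have $\theta=\varphi$, and the ratios are as follows, with exponents rounded.

| Shape | Slicing start | Random start, order $1,2,3$ | Random start, order $3,1,2$ |
|---|---|---|---|
| $d\times d\times d$ | $d^{-0.5}$ | $d^{-0.5}$ | $d^{-0.5}$ |
| $d\times d\times\sqrt d$ | $d^{-0.25}$ | $d^{-0.345}$ | $d^{-0.405}$ |
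| $d\times d\times3$ | $1$ | $d^{-0.191}$ | $d^{-0.309}$ |

Restarts are an expensive remedy. In the second row, $\kappa=d^{(3-\sqrt5)/4}=o(d_3)$, so reaching the ratio $\alpha$ takes $R=\exp(\Theta(\kappa))$ runs in the best cyclic order.

Three of the five real datasets in the main experiments of [1] have a mode of size three. Theorem 2 is consistent with the observation made there, although a worst-case bound cannot predict behavior on particular data. The constant $\theta$ has also appeared as a local order of convergence for an alternating tensor method [20].

### 5.2 Short schedules that match slicing

In Example 1, the small mode settles on a poor direction before the large modes find the good one. This suggests delaying its first update. Taken to the extreme, the idea gives the algorithm of [13], which contracts modes $3,\dots,K$ with random vectors and solves the remaining matrix problem. Theorem 1 tells us how much delay is needed.

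Let $L=\lceil\ln(d_2/d_3)\rceil$ and $M=1+\lceil\log_2\log_2d_3\rceil$. With powers denoting repetition, set
$$\sigma^\star=(1,2)^L\,(1,2,3)^M\,(4,\dots,K).$$

**Theorem 3.**

*(a) If $q\le d_K$, then $\rho(\sigma^\star,R)\ge c\,q^{(K-2)/2}\alpha$.*

*(b) Any schedule with $\rho(\sigma,1)\ge\epsilon\alpha$ has length at least $c_{K,\epsilon}(L+M)$, where $c_{K,\epsilon}>0$ depends only on $K$ and $\epsilon$.*

*(c) If every $H$ consecutive steps of $\sigma$ visit all modes, then $\rho(\sigma,1)\le C\alpha\,(d_3/d_2)^{1/(4H)}$.*

Thus $\sigma^\star$ has optimal length up to a constant factor, and no fixed periodic rule matches slicing on all shapes. Since BCA is monotone, ordinary sweeps may follow $\sigma^\star$ without harming its guarantee.

**Computational efficiency.** For a tensor with $z$ nonzeros, one update costs $O(z+d_1)$. The matrix problems in [1, 13] take $O(\log d_2)$ power iterations to solve within a constant factor [15]. When $d_2\asymp d_3$, the schedule $\sigma^\star$ reaches the slicing guarantee, up to a constant, in $O(\log\log d_2)$ passes. For cubic tensors, polynomially many restarts also recover the logarithmic gain of [12–14]. The improvement is in the number of passes per run, and we claim no better ratio than those works.

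### 5.3 Consequences for conditional gradient

Consider minimizing $f(\mathcal W)=\ell(\mathcal W)+\lambda\|\mathcal W\|_{\rm tr}$. GCG starts at $\mathcal W=0$. In each iteration it obtains a unit rank-1 tensor $\mathcal Z$ by approximating the spectral norm of $-\nabla\ell(\mathcal W)$, and combines $\mathcal Z$ with the current iterate. From $\mathcal W=0$ it moves to $b\mathcal Z$, where $b\ge0$ minimizes $\ell(b\mathcal Z)+\lambda b$.

For smooth convex $\ell\ge0$ with bounded sublevel sets, the slicing oracle ensures that the objective is asymptotically at most $\min f/\alpha$ [1, Theorem 1]. One might hope that GCG would compensate for the weaker random start, since it draws fresh starts in each iteration. In the worst case, these gain no more than ordinary restarts.

**Theorem 4.** *Run GCG for $T$ iterations, each using the best of $R$ randomly started runs of $\sigma$, where $1+\ln(TR)\le d_K$. There are a strongly convex quadratic $\ell\ge0$ and $\lambda>0$ such that, with probability at least $3/4$, all iterates equal zero and*
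$$f(0)\ge\frac{c}{\beta(\sigma,TR)}\min f.$$
*The same holds for cyclic BCA run to convergence, with $\rho_{\rm cyc}(TR)$ in place of $\beta(\sigma,TR)$.*

Zero factors are also a stationary point of the local search objective in [1], so gradient steps on that objective do not change the conclusion.

## 6 Conclusion

We determined the worst-case ratio of randomly initialized BCA for all shapes and prescribed schedules. With cyclic updates, the slicing start has an unbounded advantage exactly when $d_2/d_K$ is unbounded. A short initial phase on the largest modes removes this advantage. Our analysis does not cover rules that choose the next mode from the data, and it does not give the sharp dependence on $R$ beyond $\ln R\asymp d_K$.

## A Proofs for Section 4

*Proof of Lemma 1.* Each step reads $K-1$ vectors. The output of step $n$ is read by the steps $i$ with $n<i<n^+$. The starting vector $u_k^0$ is read by the steps $i<\tau_k$.

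Attach a number $b_k$ to each starting vector. To the output of step $n$, attach a number $a_n$ times the product of the numbers attached to its inputs. Substituting backwards from step $N$ and using (2), the number attached to the last output is
$$\prod_na_n^{\mu_n}\prod_kb_k^{tw_k}. \tag{7}$$
Applying this to rescalings of $\mathcal A$ and of the starting vectors gives the degrees.

Now take unit starting vectors. If $v_1>0$, each unnormalized output is a positive multiple of the corresponding BCA vector. Its norm is $v_n$ times the product of the norms of its inputs, so (7) gives $\|Y\|=V^t$. If $v_1=0$, both sides vanish, because every step reads the preceding output and $\mu_1\ge1$.

Finally, count the inputs of each step $i$ with weight $\mu_i$. This gives
$$(K-1)t=\sum_ktw_k+\sum_{n<N}\mu_n=t\sum_kw_k+t-1,$$
which is (4). ∎

*Proof of Lemma 2.* If $\gamma$ has density at most $1/(2s)$, then for $\zeta\in\mathbb C$ and $0\le b\le1/2$,
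$$\mathbb E|\gamma-\zeta|^{-b}\le\mathbb E|\gamma-\operatorname{Re}\zeta|^{-b}\le\frac1{2s}\int_{-s}^s|x|^{-b}dx\le2s^{-b}.$$
Fix $g_2,\dots,g_K$. As a polynomial in $\gamma_1$, $P(g)$ has degree at most $tw_1$, and the coefficient of $\gamma_1^{tw_1}$ is $P(a_1,g_2,\dots,g_K)$. If this coefficient is nonzero and $w_1>0$, factor the polynomial over $\mathbb C$ and apply Hölder's inequality to its $tw_1$ linear factors. The preceding bound with $b=w_1/2$ gives
$$\mathbb E_{\gamma_1}|P(g)|^{-1/(2t)}\le2s^{-w_1/2}\,|P(a_1,g_2,\dots,g_K)|^{-1/(2t)}.$$
This is trivial in the remaining cases. Repeating the argument in each mode yields
$$\mathbb E|P(g)|^{-1/(2t)}\le2^Ks^{-\sum_kw_k/2}.$$
Markov's inequality completes the proof. ∎

*Proof of Lemma 3.* Fix $k\ne k_1$, and write $\tau=\tau_k$ and $D=D_{\tau-1}$. Set $x=\ln(100KR)$, so that $x\le Cq\le CD$. We show that, with probability at least $1-2e^{-x}$,
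$$v_{\tau-1}\le C\sqrt{D/d_k}\;v_\tau. \tag{8}$$
This suffices after a union bound over $k$. The values are nondecreasing, and $D_n$ increases at most $K-1$ times, each time at a step $\tau_k$ with $D_{\tau_k}=d_k$.

If $d_k<16x$, then (8) follows from monotonicity. Assume $d_k\ge16x$.

Let $J$ be the set of modes updated before step $\tau$. Condition on the starting vectors outside $J\cup\{k\}$. With those vectors fixed, $\nabla_k\mathcal A$ is a polynomial map $F:\mathbb R^m\to\mathbb R^{d_k}$ of degree at most $K$, where $m=\sum_{j\in J}d_j\le KD$. The set
$$S=\{F(z)/\|F(z)\|:F(z)\ne0\}$$
does not depend on $u_k^0$. If $v_\tau=0$, then (8) is trivial. Otherwise
$$v_{\tau-1}=\langle u_k^0,\nabla_k\mathcal A(u^{\tau-1})\rangle\le v_\tau\sup_{y\in S}\langle u_k^0,y\rangle. \tag{9}$$

We next bound the packing numbers of $S$. Let $y_1,\dots,y_Q\in S$ have pairwise distances at least $\epsilon\in(0,1]$, with $Q\ge2$. A random hyperplane through the origin separates any given pair with probability at least $\epsilon/\pi$. Put $E=m+\lceil2\pi\epsilon^{-1}\ln Q\rceil$. By a union bound, there are $E$ hyperplanes, with normals $h_1,\dots,h_E$, that avoid all the points and separate every pair. Hence the polynomials $z\mapsto\langle h_i,F(z)\rangle$ realize at least $Q$ strict sign patterns.

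Warren's theorem [17] states that $E\ge m$ real polynomials of degree at most $K$ in $m$ variables realize at most $(4eKE/m)^m$ such patterns. With $\eta=(\ln Q)/m$, it follows that
$$e^\eta\le4eK(2+2\pi\eta/\epsilon)\le(C/\epsilon)\,e^{\eta/2}.$$
Thus $Q\le(C/\epsilon)^{2m}$, and the same bound holds for the covering number $\mathcal N(S,\epsilon)$.

Write $u_k^0=g/\|g\|$ with $g$ standard Gaussian. Dudley's entropy inequality [19] gives
$$\mathbb E\sup_{y\in S}\langle g,y\rangle\le C\int_0^2\sqrt{\ln\mathcal N(S,\epsilon)}\,d\epsilon\le C\sqrt m.$$
The supremum is a $1$-Lipschitz function of $g$. By Gaussian concentration, it is at most $C(\sqrt m+\sqrt x)\le C\sqrt D$, except with probability $e^{-x}$. Also,
$$\|g\|^2\ge d_k-2\sqrt{d_kx}\ge d_k/2$$
except with probability $e^{-x}$ [21]. Substituting in (9) proves (8). ∎

## B Proof of Theorem 1

**Lower bound.** Normalize $\|\mathcal A\|_{\rm sp}=1$, and choose unit vectors $a$ with $\mathcal A(a)=1$. Equality in Cauchy–Schwarz gives $\nabla_k\mathcal A(a)=a_k$ for every $k$, so $Y(a)=a_{k_N}$. By Lemma 1, the polynomial $P=\langle a_{k_N},Y\rangle$ satisfies the hypotheses of Lemma 2. Moreover, the run from $u_k^0=g_k/\|g_k\|$ has
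$$V\ge|P(g)|^{1/t}\prod_k\|g_k\|^{-w_k}.$$

Write $g_k=\gamma_ka_k+h_k$, where $h_k$ is standard Gaussian in $a_k^\perp$ and all variables are independent. Consider two laws for the $\gamma_k$:

- standard Gaussian, in which case we set $s=1$;
- uniform on $[-s,s]$, where $1\le s^2\le d_K$.

The first law gives a random start. Under either law, the density of $\gamma_k$ is at most $1/(2s)$ and $\mathbb E\|g_k\|^2\le2d_k$. Markov's inequality gives $\|g_k\|^2\le16Kd_k$ for all $k$, except with probability $1/8$. Apply Lemma 2 conditionally on the $h_k$, with $\epsilon=4^{-K-3}$. Under either law, we obtain
$$V\ge c\prod_k(s^2/d_k)^{w_k/2}\quad\text{with probability at least }3/4. \tag{10}$$

If $\ln R<K$, use the first law and a single run. Otherwise take $s^2=(\ln R)/K$. On $[-s,s]$, the Gaussian density is at least $e^{-s^2}$ times the uniform density. A random start therefore satisfies the inequality in (10) with probability at least $\frac34e^{-Ks^2}=3/(4R)$.

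In both cases $s^2\ge q/(K+1)$, and some run satisfies that inequality with probability at least $1-e^{-3/4}>0.52$. All $R$ runs satisfy (5) with probability at least $0.98$. Since $D_N=d_1$, (5) implies $V\le C\Gamma v_N$. By (6), with probability at least $1/2$, some run has
$$v_N\ge\frac c\Gamma\prod_k(q/d_k)^{w_k/2}=c\,\beta(\sigma,R).$$

**Upper bound.** Let $\mathcal G$ have independent standard Gaussian entries and shape $(d_1-1)\times\dots\times(d_K-1)$. For a constant $C_0$ depending only on $K$, we have $\|\mathcal G\|_{\rm sp}\le C_0\sqrt{d_1}$ with probability at least $0.98$ [22]. Set $\mathcal B=\mathcal G/(C_0\sqrt{d_1})$ and
$$\mathcal A=e_1\otimes\dots\otimes e_1+\delta\,\mathcal B,$$
where $\mathcal B$ occupies coordinates $2,\dots,d_k$ in mode $k$. Then $\|\mathcal A\|_{\rm sp}\ge1$.

Generate each start by normalizing standard Gaussian vectors $g_k=(\gamma_k,h_k)\in\mathbb R\times\mathbb R^{d_k-1}$, independent of $\mathcal G$. Let $v_n'$ and $V'$ refer to BCA on $\mathcal B$, started at the vectors $h_k/\|h_k\|$. Conditionally on this start, $C_0\sqrt{d_1}\,v_1'$ is the norm of a standard Gaussian vector of dimension $D_1-1$.

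We use the Gaussian tail bound and the estimate $\Pr[\chi_n^2\le\epsilon n]\le(e\epsilon)^{n/2}$. Since $d_k-1\ge d_k/2\ge q/2$, the constants can be chosen so that each of the $2K+1$ inequalities
$$|\gamma_k|\le C\sqrt q,\qquad\|h_k\|\ge c\sqrt{d_k},\qquad v_1'\ge c\sqrt{D_1/d_1} \tag{11}$$
fails with probability at most $1/(100KR)$.

Apply Lemma 3 to $\mathcal B$, conditionally on $\mathcal G$. With probability at least $3/4$ over $\mathcal G$ and the starts, $\|\mathcal B\|_{\rm sp}\le1$ and every run satisfies (11) together with
$$v_n'\ge c\,v_1'\sqrt{\frac{D_n-1}{D_1-1}}\ge c\sqrt{D_n/d_1}\qquad\text{for all }n.$$
On this event, $V'\ge c\Gamma$ in every run.

Without normalization, the two blocks of $\mathcal A$ evolve separately. By (7) and Lemma 1, $Y(g)=(y,Y')$, where
$$|y|^{1/t}=\prod_k|\gamma_k|^{w_k},\qquad\|Y'\|^{1/t}=\delta\,V'\prod_k\|h_k\|^{w_k}.$$
On the same event, therefore,
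$$\Big(\frac{|y|}{\|Y'\|}\Big)^{1/t}\le\frac C{\delta\Gamma}\prod_k(q/d_k)^{w_k/2}\le\frac{C_1\beta(\sigma,R)}\delta,$$
where $C_1$ depends only on $K$.

Take any $\delta\ge C_1\beta(\sigma,R)$. The last gradient computed by BCA is a positive multiple of $Y(g)$. Its component in the second block has norm at most $\delta\|\mathcal B\|_{\rm sp}\le\delta$, and its first coordinate is no larger in absolute value. Hence
$$\Pr_{\mathcal G,\ \text{starts}}\big[v_N\le\sqrt2\,\delta\text{ in all }R\text{ runs}\big]\ge3/4. \tag{12}$$
Some fixed $\mathcal G$ attains at least this probability over the starts alone. Taking $\delta=C_1\beta(\sigma,R)$ proves the upper bound. ∎

## C Proofs for Section 5

*Proof of Theorem 2.* Let $\sigma_N$ consist of the first $N$ steps of a cyclic schedule. Then (2) becomes
$$\mu_n=\mu_{n+1}+\dots+\mu_{n+K-1}\qquad(n<N),$$
with $\mu_i=0$ for $i>N$. The companion matrix is primitive and has Perron root $\theta$. Thus $\mu_{N-j}$, which depends only on $j$, is asymptotic to a positive multiple of $\theta^j$. It follows that $p_n\to(\theta-1)\theta^{-n}$ as $N\to\infty$. The mode in position $j$ of the cycle has limiting weight $1-\theta^{1-j}$.

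Let $\beta_\infty=\lim_N\beta(\sigma_N,R)$. Theorem 1 and monotonicity give the lower bound $c\beta_\infty$ for the infinite schedule. For the upper bound, fix $\delta=2C_1\beta_\infty$. Then (12) holds for all large $N$. These events decrease with $N$, so their intersection has probability at least $3/4$. We may now fix one $\mathcal G$ for which all limiting values are at most $\sqrt2\,\delta$ with probability at least $3/4$.

For the order $1,\dots,K$ we have $m_k=d_k$. Since $\sum_{k=2}^K\theta^{1-k}=1$,
$$\beta_\infty^2=q^{K-2}\prod_{k=2}^Kd_k^{-(1-\theta^{1-k})}=q^{K-2}\alpha^2/\kappa.$$
Any other order assigns the same increasing weights to a permutation of $d_2,\dots,d_K$. By the rearrangement inequality, this cannot increase $\beta_\infty$. ∎

*Proof of Theorem 3.* Since consecutive modes differ, (2) gives $\mu_{n+1}\le\mu_n\le\sum_{i>n}\mu_i$ for $n<N$. Hence $p_1\ge1/N$, and the last $j$ multiplicities sum to at most $2^{j-1}$. Moreover,
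$$k_n,k_{n+1},k_{n+2}\text{ distinct}\quad\Longrightarrow\quad\mu_n\ge\mu_{n+1}+\mu_{n+2}\ge2\mu_{n+2}. \tag{13}$$

Relabel the weights in (3) as $\omega_2,\dots,\omega_K$, so that $\omega_k$ accompanies $d_k$. Each lies in $[p_1,1]$. By (4),
$$\sum_{k\ge3}(1-\omega_k)=\omega_2-1/t,\qquad\beta(\sigma,R)=q^{(K-2+1/t)/2}\,\alpha\,e^{-\Delta/2},$$
where
$$\Delta=\omega_2\ln d_2-\sum_{k\ge3}(1-\omega_k)\ln d_k\ \ge\ p_1\ln\frac{d_2}{d_3}+\frac{\ln d_3}t. \tag{14}$$

(a) For $\sigma^\star$ we have $\omega_k=w_k$. When $n\le2L$, we have $n^+=n+2$. Thus $\mu_1=\dots=\mu_{2L+1}$, and $w_2=p_1\le1/(2L+1)$. Applying (13) to each block $(1,2,3)$ gives $t\ge2^M$.

Modes $k\ge4$ first appear in the last $K-3$ steps, so $1-w_k\le C/t$ for them. Consequently $1-w_3\ge w_2-C/t$, and
$$\Delta\le w_2\ln(d_2/d_3)+C(\ln d_3)/t\le C.$$
Theorem 1 gives the claim.

(b) If $\rho(\sigma,1)\ge\epsilon\alpha$, Theorem 1 gives $\Delta\le B$ for some $B$ depending only on $K$ and $\epsilon$. By (14),
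$$N\ge\ln(d_2/d_3)/B,\qquad2^{N-1}\ge t\ge(\ln d_3)/B.$$
Together with $N\ge3$, these imply $N\ge c_{K,\epsilon}(L+M)$.

(c) Split the schedule into consecutive blocks of length $H$, the last possibly shorter. Every full block contains three consecutive distinct modes, since otherwise it would alternate between only two. By (13), the multiplicity at the start of a block is at most half that at the start of the preceding block. Hence $t\le2H\mu_1$, that is, $p_1\ge1/(2H)$. Now apply (14) and Theorem 1. ∎

*Proof of Theorem 4.* Take the tensor from Appendix B for $TR$ runs, and rescale it so that $\|\mathcal A\|_{\rm sp}=1$. With probability at least $3/4$, all runs have value at most $\lambda:=C\beta(\sigma,TR)$. For cyclic BCA, use the tensor from the proof of Theorem 2 and $\lambda=C\rho_{\rm cyc}(TR)$. Define
$$\ell(\mathcal W)=\tfrac12\big(1-\langle\mathcal A,\mathcal W\rangle\big)^2+\tfrac\lambda2\|\mathcal W\|_F^2.$$
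Then $-\nabla\ell(0)=\mathcal A$. For a unit rank-1 tensor $\mathcal Z$, the strictly convex function $b\mapsto\ell(b\mathcal Z)+\lambda b$ has derivative $\lambda-\langle\mathcal A,\mathcal Z\rangle$ at zero. On the event above, induction shows that GCG chooses $b=0$ in all $T$ iterations.

Finally, $f(0)=1/2$, while a unit rank-1 tensor attaining $\|\mathcal A\|_{\rm sp}$ has objective $3\lambda/2$. Therefore $f(0)\ge\min f/(3\lambda)$. ∎
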